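# A Short Proof of Multistar Separation for the Vehicle Routing Problem with Transhipment Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Baldacci, Ngueveu and Wolfler Calvo that the multistar inequalities of the Vehicle Routing Problem with Transhipment Facilities (VRPTF) can be separated in polynomial time. As in their theorem, no demand may exceed the vehicle capacity, and the point to be separated must vanish on every edge whose two end demands together exceed it. A single cancellation writes the slack of an inequality as a cut capacity minus a sum of node weights. The proof uses no equation of the formulation and treats customers and facilities alike. A short count also shows that the LP-relaxation of the set-partitioning formulation satisfies the multistar inequalities in full, where the same authors had obtained a weak form. This remains true for nonelementary routes if repetitions are counted with multiplicity.

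**Keywords:** *transhipment facilities, multistar inequalities, separation, minimum cut*

## 1 Introduction

A distributor can supply a customer by sending a vehicle to it, or by leaving its order at a facility that makes the last delivery. The VRPTF, introduced by Baldacci, Ngueveu and Wolfler Calvo (2017), hereafter BNW, asks for the cheapest combination of vehicle routes and assignments to facilities.

Among the inequalities that BNW use to bound this cost are the *multistar inequalities*. These express that a vehicle passing through a set of nodes must also have room for the customers visited just before and just after. There are exponentially many of them, so a cutting-plane method needs an efficient way to find a violated one.

### 1.1 Literature review

The Capacitated Vehicle Routing Problem (CVRP) is the VRPTF without facilities. Multistar inequalities for unit demands were studied by Araque, Hall and Magnanti (1990). Gouveia (1995) obtained multistar inequalities for general demands by projecting a one-commodity flow formulation. Their separation by maximum flow appears in Blasum and Hochstättler (2000) and in Letchford, Eglese and Lysgaard (2002). Letchford and Salazar-González (2006) showed that they are implied by the set-partitioning relaxation of the CVRP. These attributions rest on abstracts and on my recollection of the papers.

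For the VRPTF, the only proof of polynomial separation known to me is that of BNW. It splits the cut by node type, substitutes the degree and assignment equations, and rearranges the result over fifteen displayed formulas, their (66)–(80). It ends with a network having six classes of arcs.

Representing a function of binary variables by a cut is a classical technique, due to Ivănescu (Hammer) (1965) and Picard and Ratliff (1975); see also Kolmogorov and Zabih (2004). The treatment of node weights below is taken from that technique.

### 1.2 Contributions of this paper

BNW state four theorems without designating a main one. I take as the main theorem their Theorem 4, on separation, which has the longest proof. Theorem 1 below proves it at full strength. The reduction to minimum cut is not new. The contribution is a derivation that replaces the chain of substitutions by one identity and does not require the point to satisfy the formulation. Its only external ingredient is a minimum-cut algorithm.

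Theorem 2 below reproves and strengthens their other theorem on these inequalities, Theorem 3, which concerns the set-partitioning relaxation. It is the VRPTF counterpart of the result of Letchford and Salazar-González, and its proof adapts the usual validity argument for multistars. Theorems 1 and 2 of BNW, on mixed-integer rounding and on dual solutions, are not considered.

Section 2 fixes the notation. Sections 3 and 4 state the two results, and Section 5 concludes. Complete proofs are in the e-companion that follows the references.

## 2 Problem description and Two-Index (TI) formulation

Let $V=\{0\}\cup V'$, where $0$ is the depot and $V'$ is the disjoint union of the customers $V_C$ and the facilities $V_F$. Let $E$ be the edge set of the complete graph on $V$, and let $A\subseteq V_C\times V_F$ be the set of allowed assignments. Vehicles have capacity $Q>0$. Customer $i$ has demand $q_i\ge 0$, and $q_i=0$ for the depot and the facilities. All data are rational.

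A *feasible route* leaves the depot, visits distinct nodes of $V'$ and returns. It serves the customers it visits, and may serve others by assigning them to facilities it visits. It serves no customer twice, and the total demand it serves is at most $Q$.

Formulation TI has nonnegative variables $x_e$ for the use of edge $e$, $y_j$ for the visit of node $j\in V'$, and $z_{ij}$ for the assignment $(i,j)\in A$. Write $x_{ij}=x_{ji}=x_{\{i,j\}}$ and $x_{jj}=0$. For $S\subseteq V'$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For any vector $a$, let $a(T)$ be the sum of its entries over $T$. The quantity delivered at $j\in V'$ is

$$w_j=q_jy_j+\sum_{i:(i,j)\in A}q_iz_{ij}.$$

Besides bounds and integrality, TI consists of the degree equations $x(\delta(\{j\}))=2y_j$, the assignment equations $y_i+\sum_{j:(i,j)\in A}z_{ij}=1$ for $i\in V_C$, and the *fractional capacity inequalities* (FrCC)

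$$x(\delta(S))\ge \frac2Q\,w(S),\qquad \emptyset\ne S\subseteq V'. \tag{1}$$

The *multistar inequalities* (MI) are

$$x(\delta(S))\ge\frac2Q\Big(w(S)+\sum_{j\in S}\sum_{i\in V\setminus S}q_ix_{ij}\Big),\qquad \emptyset\ne S\subseteq V'. \tag{2}$$

These are inequalities (10) of BNW, since only customers contribute to the sum over $i$. The *connectivity inequalities* (CI) are

$$x(\delta(S))\ge 2\Big(y_i+\sum_{j\in S:(i,j)\in A}z_{ij}\Big),\qquad S\subseteq V',\ i\in S\cap V_C. \tag{3}$$

## 3 Separating the multistar inequalities

This section states the main theorem and compares its proof with the original one.

Multiplied by $Q$, the slack of (2) is

$$\sigma(S)=\sum_{j\in S}\sum_{i\in V\setminus S}(Q-2q_i)\,x_{ij}-2w(S). \tag{4}$$

The separation problem is to find $S\subseteq V'$ with $\sigma(S)<0$, or to establish that there is none. The empty set may be admitted, because $\sigma(\emptyset)=0$.

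**Theorem 1** *Let $(x,y,z)$ be a rational vector with $x\ge0$. Assume that $q_i\le Q$ for all $i\in V_C$, and that $x_{ij}=0$ whenever $i,j\in V'$ and $q_i+q_j>Q$. Then one minimum cut computation on $|V|+1$ nodes finds a most violated MI inequality or shows that none is violated. In particular, the separation problem is solvable in polynomial time.*

**Proof.** See Section 6.1. □

Theorem 4 of BNW is the case in which $(x,y,z)$ also satisfies the LP-relaxation of TI.

The obstacle to reading (4) as a cut is that $Q-2q_i$ can be negative. The proof writes

$$Q-2q_i=(Q-q_i-q_j)-(q_i-q_j).$$

The first part is symmetric, and it is nonnegative wherever $x_{ij}>0$. The second is antisymmetric, so its sum across a cut is a sum over the nodes on one side. This holds for every $x$, which is why the equations of TI are not needed. Substituting the degree equations into the resulting node weights would recover, up to the factor $Q$, the coefficients in formula (80) of BNW.

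## 4 Properties of the Set-Partitioning (SP) formulation

This section identifies inequalities that the LP-relaxation of SP satisfies automatically.

Formulation SP has a variable $\xi_\ell\ge0$ for each feasible route $\ell$. Its constraints require each customer to be served once and each facility to be visited at most once. Let $(x^\ell,y^\ell,z^\ell)$ count the edge traversals, visits and assignments of route $\ell$. A solution $\xi$ corresponds to the point

$$(x,y,z)=\sum_\ell \xi_\ell\,(x^\ell,y^\ell,z^\ell). \tag{5}$$

To make pricing tractable, BNW also admit nonelementary routes. Call a *relaxed route* a walk $(0,i_1,\dots,i_r,0)$ with $i_1,\dots,i_r\in V'$, together with a list of allowed assignments for each visit to a facility, whose total load is at most $Q$. The load of a visit to a customer is its demand, and the load of a visit to a facility is the total demand on its list. Nodes and assignments may repeat. Every repetition is counted, both in the total load and in $(x^\ell,y^\ell,z^\ell)$. Feasible routes are relaxed routes, as are the $q$-$*$routes and $ng$-$*$routes of BNW.

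**Theorem 2** *Let $(x,y,z)$ be given by (5), for finitely many relaxed routes and any $\xi\ge0$. Then it satisfies all MI and FrCC inequalities. If the routes are feasible, it also satisfies all CI inequalities.*

**Proof.** See Section 6.2. □

Theorem 3 of BNW asserts CI, FrCC and a weak form of MI for the LP-relaxation of SP. The weak form has a factor $1/2$ before the double sum in (2), so Theorem 2 implies all three assertions. The last formula of their proof, (65), also claims that $x(\delta(S))\ge2$ whenever $S$ contains a customer. That claim is not part of their theorem, and it fails for $S=\{i\}$ when $i$ is served through a facility.

## 5 Conclusions

When the point to be separated is nonnegative and vanishes on the edges whose end demands exceed the capacity, multistar separation reduces to a minimum cut by one identity. This gives exact separation for cutting-plane methods based on TI. In column generation over relaxed routes, with repetitions counted, Theorem 2 shows that no multistar inequality is ever violated, so their separation can be omitted there.

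# e-companion

## 6 Proofs of statements

### 6.1 Proof of Theorem 1

For $\{i,j\}\in E$ and $j\in V'$, respectively, define

$$c_{ij}=(Q-q_i-q_j)\,x_{ij},\qquad b_j=2w_j+\sum_{i\in V}(q_i-q_j)\,x_{ij}.$$

The hypotheses and $q_0=0$ give $c\ge0$. In the sum $b(S)$, the two terms coming from an edge inside $S$ cancel. Hence, for every $S\subseteq V'$,

$$c(\delta(S))-b(S)=\sum_{j\in S}\sum_{i\in V\setminus S}\big[(Q-q_i-q_j)-(q_i-q_j)\big]x_{ij}-2w(S)=\sigma(S).$$

Let $M=\max_{j\in V'}|b_j|$. Take the undirected graph $(V,E)$ with capacities $c$, and add a node $t$. Join each $j\in V'$ to $t$ by an edge of capacity $M$, and to $0$ by an additional edge of capacity $M-b_j$. All capacities are nonnegative. The $0$–$t$ cuts correspond to the sets $S\subseteq V'$, with $S\cup\{t\}$ as the side of $t$, and the cut for $S$ has capacity

$$c(\delta(S))+\sum_{j\in S}(M-b_j)+\sum_{j\in V'\setminus S}M=\sigma(S)+M|V'|.$$

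A minimum cut therefore gives a set $S$ minimizing $\sigma$. If $\sigma(S)<0$, then $S$ is nonempty and defines a most violated MI inequality. Otherwise none is violated.

The capacities are computed in polynomial time. A minimum cut between two given nodes of an $n$-node network with nonnegative rational capacities can be found in polynomial time, with $O(n^3)$ arithmetic operations (Goldberg and Tarjan 1988). □

### 6.2 Proof of Theorem 2

Inequalities (1)–(3) are linear and homogeneous, so it suffices to prove them for the vector $(x,y,z)$ of a single route. Fix $S\subseteq V'$, and call a maximal run of consecutive visits to nodes of $S$ a *block*. If there are $k$ blocks, then $x(\delta(S))=2k$.

Consider a block of load $L$, preceded by node $u$ and followed by node $v$. These occupy two different positions of the walk, both outside the block, and $q_u=0$ or $q_v=0$ when the node is not a customer. Hence

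$$L+q_u+q_v\le Q.$$

Summing over the blocks gives

$$w(S)+\sum_{j\in S}\sum_{i\in V\setminus S}q_ix_{ij}\le kQ=\frac Q2\,x(\delta(S)),$$

which is (2). Dropping the nonnegative double sum gives (1).

If the route is feasible, it serves customer $i\in S$ at most once, so the expression in parentheses in (3) is $0$ or $1$. When it is $1$, the route visits $i$ or a facility in $S$. Then $k\ge1$, and (3) holds. □
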